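\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\e{{\rm e}}

\begin{document}

\title{The restricted Erlang-R queue with blocking:\\ A short proof of the QED limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The restricted Erlang-R queue describes a medical unit in which nurses and beds are both limited and patients need care repeatedly. For the variant that blocks arrivals when all beds are taken, van Leeuwaarden, Mathijsen, Sloothaak and Yom-Tov found the limits of the stationary delay probability, the scaled blocking probability and the scaled mean wait under square-root staffing of both resources. We give a short proof of their theorem, with two misprints in its statement corrected. All three measures are expectations of functions of the number of needy patients, and one application of dominated convergence gives their limits. The only distributional limit theorem used is the central limit theorem for the Poisson distribution. The argument covers all real values of the two staffing parameters.
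\end{abstract}

\section{Introduction}

A hospital ward can run short of personnel and it can run short of space. The first shortage makes admitted patients wait, and the second turns new patients away. The two interact, because a patient who waits for a nurse keeps her bed. Van Leeuwaarden et al.~\cite{LMSY} quantified this interaction for large systems. This paper gives a simpler derivation of their formulas.

\medskip\noindent
\textbf{The restricted Erlang-R model with blocking.}
A unit has $s$ nurses and $n$ beds. Patients arrive in a Poisson stream of rate $\lambda$ and are lost if no bed is free. An admitted patient is first \emph{needy}: she joins a first-come-first-served queue for the nurses, who each serve at rate $\mu$. After service she leaves with probability $1-p$. Otherwise she stays in bed as a \emph{content} patient and becomes needy again at rate $\delta$. Service and content times are exponential, and all arrivals, durations and routing decisions are independent. Throughout, $\mu,\delta>0$ and $p\in(0,1)$ are fixed.

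\subsection{Contributions}

The main theorem of \cite{LMSY}, Theorem~2 there, gives the limits of three performance measures in the Quality-and-Efficiency-Driven (QED) regime. Its proof cuts the two-dimensional stationary distribution into pieces and estimates them in four lemmas, by Stirling's formula and by upper and lower Riemann--Stieltjes sums. The mean wait then needs further summations, and the blocking probability needs a local Poisson approximation and a binomial one. Separate asymptotic calculations treat the case in which the nurse staffing parameter $\beta$ is zero.

Our proof passes to the limit only once. It has three steps.
\begin{itemize}
\item By flow balance, the blocking probability is determined by the mean number of idle nurses. Hence all three measures are functionals of the needy queue alone (Proposition~\ref{prop:exact}).
\item The distribution of that queue is proportional to an $M/M/s$ weight times a Poisson distribution function. Replacing $\log z$ by $z-1$ gives both the limit of the weight and a bound on it, and dominated convergence applies (Proposition~\ref{prop:limit}). This step is the same for positive, zero and negative $\beta$.
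\item Integrating one first-order differential identity for the limiting density gives all the closed forms (Theorem~\ref{thm:main}). The case $\beta=0$ differs only in how the resulting linear equations are solved.
\end{itemize}
No result of \cite{LMSY} is used. The proof also yields the limiting distribution and all moments of the scaled needy queue, and it does not need the assumption of \cite{LMSY} that the bed parameter $\gamma$ is positive.

\section{Literature review}

The Erlang-R model, without a bed constraint, is due to Yom-Tov \& Mandelbaum~\cite{YM}. Khudyakov et al.~\cite{KFM} derived QED approximations for a call center with agents, trunk lines and a voice response unit, whose stationary distribution has the same form as the one below. Yom-Tov~\cite{YT} studied semi-open hospital networks with returning patients in the same regime. The theorem considered here appears in \cite{LMSY} and in Mathijsen's thesis \cite[Thm.~5.1]{Mathijsen}. There is also a revised manuscript of \cite{LMSY} with an online companion \cite{YSL}. We have not examined the proofs in these later documents, so our comparisons and corrections refer to the arXiv version \cite{LMSY}.

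\medskip\noindent
\textbf{Stationary distributions in the QED regime.}
The ingredients of our proof are classical, and the simplification comes from the way they are combined. The density that is Gaussian below the number of servers and exponential above it goes back to Halfin \& Whitt~\cite{HW}. Fayolle \& Lasgouttes~\cite{FL} analyze product-form networks by applying central limit theorems to independent variables. Detailed balance is treated in Kelly~\cite{Kelly}, and the arrival theorem, of which we verify the instance we need, is due to Lavenberg \& Reiser~\cite{LR} and Sevcik \& Mitrani~\cite{SM}.

Closest in method are Janssen et al.~\cite{JLS}, who study an $M/M/s$ queue with admission control. They expand the logarithm of a product of birth--death ratios, and express the delay and rejection limits through the Laplace transform of a control profile. A Poisson distribution function plays the part of that profile here. It modifies the weights on both sides of $s$, whereas their control acts only when all servers are busy.

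\section{Model and performance measures}

\subsection{Two-dimensional Markov process}

Let $Q_1$ and $Q_2$ count the needy and the content patients. The pair is an irreducible Markov process on $\{(j,k)\in\mathbb{N}_0^2: j+k\le n\}$. We write $\pi_n$ for its stationary distribution, and $\P_n$ and $\E_n$ for probability and expectation under $\pi_n$. Set
\[
R_1=\frac{\lambda}{(1-p)\mu},\qquad
R_2=\frac{p\lambda}{(1-p)\delta},\qquad
r=\frac{R_1}{R_1+R_2}=\frac{\delta}{\delta+p\mu},\qquad
\sigma=\sqrt{\frac{R_2}{R_1}}=\sqrt{\frac{1-r}{r}}.
\]
Let $Y$ be a Poisson variable with mean $R_2$. Define the $M/M/s$ weights, normalized at $s$, by
\begin{equation}\label{eq:w}
w(s)=1,\qquad \min\{j,s\}\,w(j)=R_1\,w(j-1)\quad(j\ge1),
\end{equation}
and put $w(j)=0$ for $j<0$. These weights need not be summable.

\subsection{Performance measures}

As arrivals are Poisson, the blocking probability is $\P({\rm block})=\P_n(Q_1+Q_2=n)$. Let $W$ be the stationary wait for a nurse, per visit to the needy queue, and let $\P({\rm delay})=\P(W>0)$. Write $x^\pm=\max\{\pm x,0\}$ and
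\[
\eps=1/\sqrt{R_1},\qquad X=\eps\,(Q_1-s),\qquad \beta_\lambda=\eps\,(s-R_1).
\]

\begin{proposition}\label{prop:exact}
For all $s,n\ge1$, as a function of $j\in\mathbb{Z}$,
\begin{equation}\label{eq:marginal}
\P_n(Q_1=j)\ \propto\ w(j)\,\P(Y\le n-j).
\end{equation}
Moreover,
\begin{equation}\label{eq:exact}
\begin{gathered}
\P({\rm delay})=\P_{n-1}(X\ge0),\qquad
\sqrt{R_1}\,\P({\rm block})=\E_n[X^-]-\beta_\lambda,\\
\sqrt{R_1}\,\E[W]=\frac{R_1}{\mu s}\Big(\E_{n-1}[X^+]+\eps\,\P({\rm delay})\Big).
\end{gathered}
\end{equation}
\end{proposition}

Appendix~\ref{app:exact} derives this from detailed balance.

\section{Two-fold QED regime}

\subsection{Two-fold scaling rule}

As in \cite{LMSY}, we let $\lambda\to\infty$, with integers $s$ and $n$ such that
\begin{equation}\label{eq:scaling}
s=R_1+\beta\sqrt{R_1}+o(\sqrt{R_1}),\qquad
n=\frac{R_1}{r}+\gamma\sqrt{\frac{R_1}{r}}+o(\sqrt{R_1}).
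\end{equation}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
\eta=\frac{\gamma-\beta\sqrt r}{\sqrt{1-r}},\qquad
\omega=\frac{\gamma-\beta/\sqrt r}{\sqrt{1-r}}=\eta-\beta\sigma,\qquad
K=\phi\big(\sqrt{\beta^2+\eta^2}\big)\,\e^{\omega^2/2}.
\]
Since $R_1/r=R_1+R_2$, the rule \eqref{eq:scaling} says that
\begin{equation}\label{eq:scaling2}
\beta_\lambda\to\beta,\qquad \eta_\lambda:=\frac{n-s-R_2}{\sqrt{R_2}}\to\eta.
\end{equation}

\subsection{QED limits}

\begin{theorem}[{cf.\ \cite[Thm.~2]{LMSY}}]\label{thm:main}
Fix $\beta,\gamma\in\R$ and assume \eqref{eq:scaling}. As $\lambda\to\infty$,
\begin{align}
\P({\rm delay})&\to\frac{I_0}{A+I_0},\label{eq:g}\\
\sqrt{R_1}\,\P({\rm block})&\to\frac{\sqrt r\,\phi(\gamma)\Phi(-\omega\sqrt r)+K\Phi(\omega)}{A+I_0},\label{eq:f}\\
\sqrt{R_1}\,\E[W]&\to\frac1\mu\,\frac{I_1}{A+I_0}.\label{eq:h}
\end{align}
Here $A=\int_{-\infty}^{\beta}\Phi\big(\frac{\gamma-t\sqrt r}{\sqrt{1-r}}\big)\,d\Phi(t)$. For $\beta\ne0$,
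\begin{equation}\label{eq:I}
\begin{aligned}
I_0&=\frac{\phi(\beta)\Phi(\eta)-K\Phi(\omega)}{\beta},\\
I_1&=\frac{\phi(\beta)\Phi(\eta)}{\beta^2}
+\Big(\frac\beta r-\frac{\gamma}{\sqrt r}-\frac1\beta\Big)\frac{K\Phi(\omega)}{\beta}
-\frac{\sigma\,\phi(\beta)\phi(\eta)}{\beta},
\end{aligned}
\end{equation}
and for $\beta=0$,
\begin{equation}\label{eq:Izero}
I_0=\frac{\sigma}{\sqrt{2\pi}}\big(\eta\Phi(\eta)+\phi(\eta)\big),\qquad
I_1=\frac{\sigma^2}{2\sqrt{2\pi}}\big((\eta^2+1)\Phi(\eta)+\eta\phi(\eta)\big).
\end{equation}
\end{theorem}

\begin{remark}
Inserting \eqref{eq:I} and \eqref{eq:Izero} into \eqref{eq:g}--\eqref{eq:h} gives the six formulas (13)--(18) of \cite{LMSY}, apart from two misprints there. Formula (15) lacks the factor $1/\mu$, and in (18) the term $\gamma^2/r$ should be $\eta^2=\gamma^2/(1-r)$. In both places our version agrees with the one derived in Appendix~C of \cite{LMSY}. Our expression for $\E[W]$ is also the one used in that appendix; formula (6) of \cite{LMSY} omits a factor $1/s$.
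\end{remark}

The theorem follows from a limit law for the needy queue. Define
\begin{equation}\label{eq:psi}
\psi(x)=\phi(\beta)\,\e^{-\beta x-(x^-)^2/2}\;\Phi(\eta-x/\sigma),\qquad x\in\R.
\end{equation}

\begin{proposition}\label{prop:limit}
Fix $\beta,\gamma\in\R$ and assume \eqref{eq:scaling}. Then $\psi(x)=O(\e^{-|x|})$. If $v:\R\to\R$ is continuous almost everywhere and $|v|$ is bounded by a polynomial, then
\[
\lim_{\lambda\to\infty}\E_n[v(X)]=\frac{\int_\R v(x)\psi(x)\,dx}{\int_\R\psi(x)\,dx}.
\]
\end{proposition}

We prove Proposition~\ref{prop:limit} in Appendix~\ref{app:limit} and deduce Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

Each resource contributes one factor to \eqref{eq:psi}. The exponential factor is the Halfin--Whitt shape of the nurse queue. The factor $\Phi(\eta-x/\sigma)$ is the limiting probability that $Y$ content patients fit into the beds left over by the needy ones. Its Gaussian decay makes $\psi$ integrable even for $\beta\le0$.

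\section{Conclusions}

The three QED limits of the blocking model describe a single random variable. If $X_\infty$ has density proportional to $\psi$, they equal $\P(X_\infty\ge0)$, $\E[X_\infty^-]-\beta$ and $\E[X_\infty^+]/\mu$. The argument relies on the product form, so it does not extend to the model with holding, for which \cite{LMSY} proposes a heuristic approximation.

\appendix

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

Let $\pi(j,k)$ be the probability distribution on $j+k\le n$ that is proportional to $w(j)\P(Y=k)$. By \eqref{eq:w} and the relations $\lambda=(1-p)\mu R_1$ and $\delta R_2=p\mu R_1$, we have for $j+k\le n-1$
\begin{align}
\lambda\,\pi(j,k)&=(1-p)\mu\min\{j+1,s\}\,\pi(j+1,k),\label{eq:db1}\\
(k+1)\delta\,\pi(j,k+1)=\delta R_2\,\pi(j,k)&=p\mu\min\{j+1,s\}\,\pi(j+1,k).\label{eq:db2}
\end{align}
These are the detailed balance equations of the process. Hence $\pi=\pi_n$, and summing over $k$ gives \eqref{eq:marginal}.

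Summing \eqref{eq:db1} over $j+k\le n-1$ gives
\[
R_1\big(1-\P({\rm block})\big)=\E_n[\min\{Q_1,s\}]=s-\sqrt{R_1}\,\E_n[X^-],
\]
which is the blocking formula in \eqref{eq:exact}.

The left sides of \eqref{eq:db1} and \eqref{eq:db2} add up to the rate at which patients become needy while $j$ others are needy and $k$ others are content. This rate is $(\lambda+\delta R_2)\pi_n(j,k)$ on $j+k\le n-1$, and so is proportional to $\pi_{n-1}(j,k)$. A patient who becomes needy therefore sees the distribution $\pi_{n-1}$. She waits exactly when $j\ge s$, and then for $j-s+1$ service completions at rate $\mu s$. Thus
\[
\P({\rm delay})=\P_{n-1}(Q_1\ge s),\qquad
\mu s\,\E[W]=\E_{n-1}[(Q_1-s)^+]+\P({\rm delay}),
\]
which are the other two formulas. \qed

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}

For $x\in\R$, put $i=\lfloor x/\eps\rfloor$ and $y=\eps i$, so that $|x-y|<\eps$. Define the step function
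\[
\psi_\lambda(x)=\phi(\beta)\,w(s+i)\,\P(Y\le n-s-i).
\]
By \eqref{eq:marginal}, $\E_n[v(X)]=\int v(y)\psi_\lambda(x)\,dx\big/\int\psi_\lambda(x)\,dx$, and $v(y)\to v(x)$ for almost every $x$. By dominated convergence it suffices to show that
\begin{equation}\label{eq:goal}
\psi_\lambda(x)\to\psi(x)\qquad\text{and}\qquad \psi_\lambda(x)\le C\e^{-|x|}
\end{equation}
for every $x$, where $C$ and the threshold on $\lambda$ beyond which the bound holds do not depend on $x$.

\medskip\noindent\textbf{Nurses.}
By \eqref{eq:w}, $\log w(s+i)$ equals $i\log(R_1/s)$ if $i\ge0$, and $\sum_{l=0}^{|i|-1}\log((s-l)/R_1)$ if $-s\le i<0$. Replacing each $\log z$ by $z-1$ turns these expressions into
\[
L=\begin{cases}
-\beta_\lambda y\,R_1/s, & i\ge0,\\
-\beta_\lambda y-y(y+\eps)/2, & i<0.
\end{cases}
\]
For fixed $x$ there are $O(1/\eps)$ logarithms, each with $z=1+O(\eps)$ and hence with error $O(\eps^2)$. Therefore
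\[
\log w(s+i)=L+O(\eps)\to-\beta x-(x^-)^2/2.
\]
Since $\log z\le z-1$, we also have $w(s+i)\le\e^L$ for every $i$; this is trivial for $i<-s$. With $b=|\beta|+1$, it follows for all large $\lambda$ and all $x$ that
\begin{equation}\label{eq:wbound}
w(s+i)\le \e^{\,b|y|-(y^-)^2/2}.
\end{equation}

\medskip\noindent\textbf{Beds.}
Let $Y^*=(Y-R_2)/\sqrt{R_2}$. The central limit theorem states that the distribution function of $Y^*$ converges uniformly to $\Phi$ as $R_2\to\infty$. So \eqref{eq:scaling2} gives
\[
\P(Y\le n-s-i)=\P(Y^*\le\eta_\lambda-y/\sigma)\to\Phi(\eta-x/\sigma),
\]
which proves the convergence in \eqref{eq:goal}. For $\theta\ge0$ we have
\[
\E[\e^{-\theta Y^*}]=\exp\big\{R_2\big(\e^{-\theta/\sqrt{R_2}}-1+\theta/\sqrt{R_2}\big)\big\}\le\e^{\theta^2/2}.
\]
Markov's inequality with $\theta=\sigma(b+1)$ then yields
\begin{equation}\label{eq:Ybound}
\P(Y\le n-s-i)\le \e^{\theta^2/2+\theta\eta_\lambda}\,\e^{-(b+1)y}.
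\end{equation}
For $y\ge0$, multiply \eqref{eq:wbound} by \eqref{eq:Ybound} and recall that $\eta_\lambda$ converges. For $y<0$, use \eqref{eq:wbound} and bound the probability by one. In both cases $\psi_\lambda(x)$ is at most a constant times $\e^{-|y|}\le\e^{\eps}\e^{-|x|}$, which completes \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For $x\le0$ we have $\psi(x)=\phi(\beta+x)\Phi(\eta-x/\sigma)$, so the substitution $t=\beta+x$ gives $\int_{-\infty}^0\psi=A$. Define $I_k=\int_0^\infty x^k\psi(x)\,dx$ for $k=0,1,2$, so that $\int_\R\psi=A+I_0$.

The scaling \eqref{eq:scaling} also holds with $n-1$ in place of $n$. We may therefore apply Proposition~\ref{prop:limit} to all three formulas in \eqref{eq:exact}, with $v(x)=\mathbf 1_{\{x\ge0\}}$, $x^-$ and $x^+$. This gives \eqref{eq:g}, \eqref{eq:h} and
\begin{equation}\label{eq:fint}
\sqrt{R_1}\,\P({\rm block})\to\frac{1}{A+I_0}\int_\R(x^--\beta)\,\psi(x)\,dx.
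\end{equation}
It remains to evaluate the integrals. The function $\psi$ is continuously differentiable, with
\begin{equation}\label{eq:ode}
\psi'(x)=(x^--\beta)\,\psi(x)-\chi(x),\qquad
\chi(x):=\sigma^{-1}\phi(\beta)\,\e^{-\beta x-(x^-)^2/2}\,\phi(\eta-x/\sigma).
\end{equation}
Completing the square, using $\omega=\eta-\beta\sigma$ and $\beta^2+\eta^2=\gamma^2+r\omega^2$, shows that
\begin{equation}\label{eq:chi}
\chi(x)=\begin{cases}
\sigma^{-1}\phi(\gamma)\,\phi\big(x/\sqrt{1-r}-\omega\sqrt r\big), & x\le0,\\[2pt]
\sigma^{-1}K\,\phi(\omega-x/\sigma), & x\ge0.
\end{cases}
\end{equation}

\medskip\noindent\textbf{Blocking probability.}
Since $\psi$ vanishes at $\pm\infty$, integrating \eqref{eq:ode} over $\R$ and using \eqref{eq:chi} gives
\[
\int_\R(x^--\beta)\,\psi(x)\,dx=\int_\R\chi(x)\,dx=\sqrt r\,\phi(\gamma)\Phi(-\omega\sqrt r)+K\Phi(\omega).
\]
Thus \eqref{eq:fint} is \eqref{eq:f}.

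\medskip\noindent\textbf{Delay probability and expected wait.}
By \eqref{eq:chi}, the integrals $J_k:=\int_0^\infty x^k\chi(x)\,dx=K\sigma^k\int_{-\infty}^\omega(\omega-z)^k\phi(z)\,dz$ are
\[
J_0=K\Phi(\omega),\qquad
J_1=K\sigma\big(\omega\Phi(\omega)+\phi(\omega)\big),\qquad
J_2=K\sigma^2\big((\omega^2+1)\Phi(\omega)+\omega\phi(\omega)\big).
\]
Multiply \eqref{eq:ode} by $1$, $x$ and $x^2$, and integrate by parts over $(0,\infty)$. As $\psi(0)=\phi(\beta)\Phi(\eta)$, we get
\[
\beta I_0=\phi(\beta)\Phi(\eta)-J_0,\qquad
\beta I_1=I_0-J_1,\qquad
\beta I_2=2I_1-J_2.
\]
If $\beta\ne0$, the first two equations give \eqref{eq:I}, because $\sigma\omega=\gamma/\sqrt r-\beta/r$ and $K\phi(\omega)=\phi(\beta)\phi(\eta)$. If $\beta=0$, the last two give $I_0=J_1$ and $I_1=J_2/2$. This is \eqref{eq:Izero}, because then $\omega=\eta$ and $K=1/\sqrt{2\pi}$. \qed

\end{document}
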